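# Variance Reduction in Smoothing Splines and the Arithmetic of the Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a smoothing spline can be reduced by polynomial interpolation of its values at $N$ nearby nodes. We ask for which nodes this step never increases the variance, whatever the stationary correlation of the fitted values, and we call such rules stable. Equally spaced nodes, balanced about the target point, are known to be stable. We show that stability forces arithmetic structure on the nodes. For $3\le N\le5$, every node must lie on the grid generated by the two neighbours of the target. For every $N\ge3$ with $N\not\equiv2\pmod4$, stability at two targets forces the nodes onto some equally spaced grid. This covers $N=2p+1$, the least number of nodes that preserves the leading bias of a $p$th order spline. For $N=6$ the conclusion is false, and we construct stable rules whose nodes lie on no grid. Finally, for periodic splines and rotation invariant designs, we find the exact worst-case variance ratio of any rule in the clustered/longitudinal model.

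**Keywords:** Variance reduction; smoothing splines; clustered/longitudinal data; Lagrange interpolation; stability.

## 1 Introduction

We study which interpolation rules may be used for variance reduction when the correlation of the errors is unknown. Cheng et al. (2007) replace a local linear estimate by the quadratic interpolant of three equally spaced neighbouring estimates. Paige et al. (2007) apply the same rule to smoothing splines, including splines for clustered data. Both papers rest on an inequality which says that this rule cannot raise the variance, whatever the kernel. A spline of order $p$, however, needs $2p+1$ nodes if its leading bias is to be kept, and nothing in the bias calculation calls for equal spacing. For which nodes does the inequality survive?

Call a rule *stable* if it does not increase the variance of any stationary process. We find that:

(i) with three, four or five nodes, a stable rule has all its nodes on the grid generated by the two neighbours of the target, and for three nodes this condition is also sufficient;

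(ii) with $N\not\equiv2\pmod 4$ nodes, stability at two targets implies that the nodes lie on a grid;

(iii) for each such $N$, only finitely many node patterns with a given bound on the mesh ratio are stable throughout a gap between nodes;

(iv) there are sets of six nodes which lie on no grid and are stable throughout a gap.

Whether (ii) holds for $N=10,14,\ldots$ remains open. For $N\ge4$ our conditions are necessary ones, and we do not list the stable subsets of a grid.

The closest earlier results concern consecutive grid points. In numerical analysis our condition is the von Neumann stability of a difference scheme for advection. Strang (1962) and Iserles and Strang (1983) determined the stable interpolation schemes on consecutive integers; see Zeng (2025) for a review of proofs. In statistics, Cheng et al. (2007, Proposition 1) prove the inequality for three equally spaced nodes. Their Remark 2 gives a variance formula for three unequally spaced nodes, without deciding whether it is a reduction. To our knowledge, stability for arbitrary real nodes has not been studied.

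Section 2 defines the rules and computes their bias, and section 3 introduces their transfer functions. We prove (i) in section 4, (ii) and (iii) in section 5, and (iv) in section 6. Section 7 relates stability to finite-sample variance in the clustered model, and section 8 gives numerical values.

## 2 Variance Reduction by Interpolation

Fix $N\ge3$ nodes $t_1<\cdots<t_N$ and a target $r$ which is not a node. Put

$$\Pi(t)=\prod_{j=1}^N(t-t_j),\qquad \tau_j=t_j-r,\qquad c_j=\frac{\Pi(r)}{(r-t_j)\Pi'(t_j)}. \tag{1}$$

If $r$ lies between two consecutive nodes, their weights are positive and the signs alternate outwards from them. Let $L[g]$ be the divided difference of $g$ at $\tau_1,\ldots,\tau_N,0$. The interpolation error formula is

$$\sum_jc_jg(\tau_j)=g(0)-\Pi(r)L[g]. \tag{2}$$

In particular,

$$\sum_jc_j=1,\qquad \sum_jc_j\tau_j^k=0\quad(1\le k<N),\qquad \sum_jc_j\tau_j^N=-\Pi(r). \tag{3}$$

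Let $\hat\theta_\lambda$ be a $p$th order smoothing spline estimator of a regression function $\theta$. Put $\gamma=\lambda^{1/2p}$ and $h=\delta\gamma$, where $\delta>0$ is a constant. The interpolated estimator is

$$\tilde\theta_\lambda(x)=\sum_jc_j\hat\theta_\lambda(x+\tau_jh). \tag{4}$$

The nodes $-1,0,1$ give the estimator of Paige et al. (2007).

Suppose, as they do, that $\theta\in C^{2p}$ and that $\hat\theta_\lambda$ has bias $\lambda b(\cdot)+o(\lambda)$ uniformly near $x$, with $b$ continuous. By (3) and Taylor's theorem, (4) has the same leading bias when $N\ge2p+1$. When $N\le2p$ it has the additional bias

$$-\Pi(r)\theta^{(N)}(x)h^N/N!+o(h^N).$$

For three nodes and $p\ge2$ this term is of order $\gamma^3$, and it dominates $\lambda$ wherever $\theta'''(x)\ne0$. Thus the bias formula (11) of Paige et al. holds in general only for $p=1$; their proof replaces $O(\gamma^3)$ by $O(\lambda^{3/2})$. The cubic spline, with $p=2$, needs five nodes. None of the theorems below uses the bias assumption.

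## 3 Transfer Functions

The transfer function of the rule is

$$\varphi(\omega)=\sum_jc_je^{i\omega\tau_j}.$$

If $Z$ is a stationary process with spectral measure $S$, then $\sum_jc_jZ(x+\tau_jh)$ has variance $\int|\varphi(h\omega)|^2dS(\omega)$. The rule is therefore stable at $r$ exactly when

$$|\varphi(\omega)|\le1\quad\text{for all real }\omega. \tag{5}$$

This property is unchanged by an affine map of the nodes and target. For the nodes $-1,0,1$ we have $|\varphi|^2=1-r^2(1-r^2)(1-\cos\omega)^2$, which gives the inequality of Cheng et al. More generally, interpolation on consecutive integers is stable if and only if the numbers of nodes on the two sides of $r$ differ by at most one (Strang, 1962; Iserles and Strang, 1983). The necessity of this balance extends to all nodes.

**Lemma 1** *A stable rule has at least $\lfloor N/2\rfloor$ nodes on each side of $r$.*

**Proof.** Let $0\le k<\lfloor N/2\rfloor$, and let $E_k(y)$ be the Taylor polynomial of $\cos y$ of degree $2k$, minus $\cos y$. Then $(-1)^kE_k\ge0$, and $I_k=\int_0^\infty|E_k(y)|y^{-2k-2}dy$ is finite and positive. By (3), $1-\operatorname{Re}\varphi(\omega)=\sum_jc_jE_k(\omega\tau_j)$. This function is nonnegative, and it is not identically zero because its mean value is 1. Hence

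$$0<\int_0^\infty\frac{1-\operatorname{Re}\varphi(\omega)}{\omega^{2k+2}}d\omega=(-1)^kI_k\sum_jc_j|\tau_j|^{2k+1}=2(-1)^kI_k\sum_{\tau_j>0}c_j\tau_j^{2k+1}.$$

So the nonzero function $a\mapsto\sum_{\tau_j>0}c_j\tau_j^a$ has at least $\lfloor N/2\rfloor-1$ real zeros. A real exponential sum has more terms than real zeros. The same argument applies to the left of $r$. $\square$

We shall also use the even functions

$$R(y)=1-\frac{y^2}2+\frac{y^4}{24}-\cos y,\qquad \rho(y)=\frac{R(y)}{y^4}.$$

Here $R(y)\sim y^6/720$ at zero, and

$$\rho\text{ is positive and strictly increasing on }(0,\infty). \tag{6}$$

This is a known Wilker-type inequality. To verify it, write

$$y^5\rho'(y)=y^2+y\sin y-4(1-\cos y)=\sum_{k\ge3}(-1)^{k-1}\frac{(2k-4)y^{2k}}{(2k)!}.$$

For $0<y\le4$ the terms decrease in modulus. For $y>4$ the middle expression is at least $y^2-y-8>0$.

## 4 Stable Rules with at Most Five Nodes

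**Theorem 1** *Let $3\le N\le5$ and suppose that the rule is stable at $r$. Then $r$ lies between two consecutive nodes. If these are normalized to be $0$ and $1$, all the nodes are integers. Conversely, the nodes $0$, $1$ and any third integer give a rule which is stable at every $r\in(0,1)$.*

**Remark** The unequally spaced three-point rule of Cheng et al. (2007) is therefore stable exactly when the gap not containing the target is an integer multiple of the gap containing it.

**Proof of Theorem 1.** By Lemma 1, after a reflection if necessary, the weights have signs $(+,+,-)$, $(-,+,+,-)$ or $(-,+,+,-,+)$. Let $J$ be the set of indices of the integer nodes. Average $\sum_jc_je^{i(\omega+2\pi k)t_j}$ over $k=1,\ldots,K$ and let $K\to\infty$. Only the terms in $J$ survive, so (5) gives

$$\sum_{j\in J}c_j\cos\omega\tau_j\le1\quad\text{for all }\omega. \tag{7}$$

Put $\mu_k=\sum_{j\notin J}c_j\tau_j^k$. Taking $\omega=0$ gives $\mu_0\ge0$. This settles $N=3$ and $N=4$, where any weight outside $J$ would be negative.

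Let $N=5$ and suppose that some node is not an integer. Formula (1) gives $c_5<|c_4|$, so the complement of $J$ is $\{5\}$ or $\{1,5\}$. Within $J$, positive weights have $|\tau_j|<1$ and negative weights have $|\tau_j|>1$. By (6) and (3), for $\omega\ne0$,

$$\sum_{j\in J}c_jR(\omega\tau_j)<R(\omega)\sum_{j\in J}c_j\tau_j^4=-\mu_4R(\omega). \tag{8}$$

First suppose that $\mu_4>0$. Expressing the cosines in (7) through $R$, and using (3) and (8), we get

$$\mu_0-\mu_2\omega^2/2+\mu_4\omega^4/24\ge0. \tag{9}$$

We claim that $\mu_2>0$ and $\mu_2^2\ge\mu_0\mu_4$. This is clear if the complement is $\{5\}$. If it is $\{1,5\}$, multiplying $c_5\ge|c_1|$ by $c_5\tau_5^4>|c_1|\tau_1^4$ gives $\mu_2>0$, and $\mu_0\mu_4-\mu_2^2=c_1c_5(\tau_1^2-\tau_5^2)^2\le0$. At $\omega^2=6\mu_2/\mu_4$ the left side of (9) is then $\mu_0-3\mu_2^2/(2\mu_4)<0$, a contradiction.

Next suppose that $\mu_4\le0$. The complement must be $\{1,5\}$, and $c_5\ge|c_1|$ forces $|\tau_1|\ge\tau_5>1$. Hence

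$$\sum_{j\notin J}c_jR(\omega\tau_j)\le\mu_4\omega^4\rho(\omega\tau_5)\le\mu_4R(\omega).$$

Adding (8) gives $1-\operatorname{Re}\varphi(\omega)=\sum_jc_jR(\omega\tau_j)<0$, contrary to (5).

For the converse, write

$$1-|\varphi(\omega)|^2=2\sum_{j<k}c_jc_k\{1-\cos(t_j-t_k)\omega\}.$$

The only positive product belongs to the nodes $0$ and $1$. In the other two terms use $1-\cos d\omega\le d^2(1-\cos\omega)$, which holds for integers $d$. This gives the lower bound $2(1-\cos\omega)\sum_{j<k}c_jc_k(t_j-t_k)^2$, which is zero by (3). $\square$

## 5 Stable Rules with Any Number of Nodes

The nodes are *commensurable* if their differences are integer multiples of a single number, that is, if they lie on an equally spaced grid.

**Theorem 2** *Let $N\ge3$ and $N\not\equiv2\pmod4$.*

*(a) If the rule is stable at two distinct targets, then the nodes are commensurable.*

*(b) For each $K>0$ there are, up to affine maps, only finitely many sets of $N$ nodes which satisfy $t_N-t_1\le K\min_j(t_{j+1}-t_j)$ and are stable at every target in some gap $(t_j,t_{j+1})$.*

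**Remark** The theorem applies to $N=2p+1$ for every $p$. It shows that equal spacing is an isolated pattern: every sufficiently small non-affine perturbation of it is unstable somewhere in each gap.

**Remark** When $N\equiv2\pmod4$, the proof shows that stability at two targets forces the differences of the nodes to span a space of dimension at most two over $\mathbb Q$.

The idea is that incommensurable nodes supply a second, independent phase, and the transfer function must then be bounded in two variables. Its leading terms at the origin involve the following polynomials, which for $\nu=1$ are rescalings of those of Gould and Hopper (1962).

**Lemma 2** *Fix an integer $D\ge2$ and $\nu\in\{1,2\}$, and let*

$$f_k(z)=\sum_{0\le b\le k/(\nu D)}\frac{(-1)^bz^{\nu b}}{(\nu b)!\,(k-\nu bD)!}.$$

*If $k\ge\nu D$, then $f_k$ takes both signs. If $\nu=1$ and $k\ge2D$, there is a $z>0$ with $f_k(z)<0$ and $f_k'(z)=0$.*

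**Proof.** We have $f_k(0)>0$ and, for $k\ge\nu D$,

$$kf_k=f_{k-1}+Dzf_k',\qquad f_k^{(\nu)}=-f_{k-\nu D}.$$

Let $z_k$ be the first positive zero of $f_k$, or $\infty$ if there is none. The second identity gives $f_k'<0$ on $(0,z_{k-\nu D})$; for $\nu=2$ we also use $f_k'(0)=0$.

We show by induction that $z_k<z_{k-1}$ for $k\ge\nu D$. This is clear for $k=\nu D$, since the earlier polynomials are constant. For larger $k$ we have $z_{k-1}<z_{k-\nu D}$, because $\nu D\ge2$. The first identity then gives $f_k(z_{k-1})<0$, as required. Thus $f_k$ crosses zero at $z_k$ and keeps decreasing up to $z_{k-\nu D}$. For the last assertion take $z=z_{k-D}$. $\square$

**Lemma 3** *Let $P$ be a real polynomial of degree $D$, where $2\le D\le N-1$. If $N\equiv2\pmod4$, assume that $D\ne N/2+1$. Then there is at most one target $r$ for which*

$$\Big|\sum_jc_je^{i\{\omega t_j+\xi P(t_j)\}}\Big|\le1\quad\text{for all real }\omega,\xi. \tag{10}$$

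**Proof.** We may take $P(t)=t^D+P_1t^{D-1}+\cdots$. Put

$$Q(\tau)=P(r+\tau)-P(r)=\tau^D+q\tau^{D-1}+\cdots,\qquad \sigma=\sum_j\tau_j.$$

The quantity $\sigma+q=\sum_jt_j+P_1-(N-D)r$ vanishes for only one $r$. We assume that $\sigma+q\ne0$ and contradict (10).

By (2),

$$\sum_jc_j\cos\{\omega\tau_j+\xi Q(\tau_j)\}=1-\Pi(r)G(\omega,\xi),$$

where

$$G(\omega,\xi)=\sum_{a+b\text{ even}}(-1)^{(a+b)/2}L[\tau^aQ^b]\frac{\omega^a\xi^b}{a!\,b!}.$$

It suffices to show that $G$ takes both signs. Since $L[\tau^N]=1$ and $L[\tau^{N+1}]=\sigma$,

$$L[\tau^aQ^b]=\begin{cases}0,&a+bD<N,\\ 1,&a+bD=N,\\ \sigma+bq,&a+bD=N+1.\end{cases}$$

In cases (i) to (iv) put $\omega=s$ and $\xi=\pm s^Dz$, with a suitable fixed sign. We show that the leading coefficient of $G$ as $s\downarrow0$ takes both signs as $z$ varies.

(i) *$N$ odd, $D$ even.* The terms of order $s^N$ have $b$ odd and include $b=1$. Their sum is a nonzero odd polynomial in $z$.

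(ii) *$N$ even, $D$ odd.* The coefficient of $s^N$ is $\pm f_N(z)$ with $\nu=1$. Lemma 2 applies.

(iii) *$N$ and $D$ odd.* Every term has $a+bD$ even. With $k=N+1$ and $\nu=1$, the coefficient of $s^k$ is

$$\pm\{\sigma f_k(z)+qzf_k'(z)\}.$$

Its slope at zero is a nonzero multiple of $\sigma+q$. It therefore takes both signs if $\sigma=0$, and also if $k<2D$, when it is linear. Otherwise it has opposite signs at zero and at the point given by Lemma 2.

(iv) *$N$ and $D$ even, $2D\le N$.* The terms of order $s^N$ have $b$ even, and their coefficient is $\pm f_N(z)$ with $\nu=2$. Lemma 2 applies.

(v) *$N$ and $D$ even, $2D>N$.* Our assumption gives $D\ge N/2+2$. Now put $\omega=s$ and $\xi=s^{N/2}z$. The terms with $b=0$ or $b\ge2$ are $O(s^N)$. The first term with $b=1$ has $a=N+1-D<N/2$. It equals $\pm(\sigma+q)zs^{a+N/2}/a!$, so it dominates, and it is odd in $z$. $\square$

**Proof of Theorem 2.** (a) Translate so that $t_1=0$. Choose a basis $\beta=(\beta_1,\ldots,\beta_d)$ of the additive group generated by the nodes, and write $t_j=n_j\cdot\beta$ with $n_j\in\mathbb Z^d$. Since the $\beta_k$ are linearly independent over $\mathbb Q$, Kronecker's theorem says that $\{\omega\beta:\omega\in\mathbb R\}$ is dense modulo $2\pi\mathbb Z^d$. At each stable target, therefore,

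$$\Big|\sum_jc_je^{in_j\cdot y}\Big|\le1\quad\text{for all }y\in\mathbb R^d.$$

The vectors $(n_j\cdot y)_{j=1}^N$ form a space of dimension $d$ which does not depend on $r$. It contains $t=(t_j)$, and it contains no nonzero constant vector because $n_1=0$. If $d\ge2$, it contains a vector whose interpolating polynomial $P$ has degree at least 2. Then (10) holds at both targets, contrary to Lemma 3. Hence $d=1$.

If $d\ge3$, the interpolating polynomials have at least two different degrees exceeding 1, and one of them differs from $N/2+1$. This proves the second remark.

(b) Normalize $t_1=0$ and $t_N=1$, and suppose that there are infinitely many such node vectors. By compactness we can choose $t^{(k)}\to t$ with $t^{(k)}\ne t$, all stable in the gap with the same index. The limit has distinct nodes and is stable throughout that gap. By (a), $Mt\in\mathbb Z^N$ for some positive integer $M$.

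Write $t^{(k)}=t+\eta_kv^{(k)}$, where $|v^{(k)}|=1$ and $0<\eta_k\to0$. Along a subsequence $v^{(k)}\to v$. Since $v\ne0$ and $v_1=v_N=0$, the polynomial $P$ with $P(t_j)=v_j$ has degree at least 2. Given $\omega$ and $\xi$, choose integers $\ell_k$ with $2\pi M\ell_k\eta_k\to\xi$. Then

$$(\omega+2\pi M\ell_k)\,t^{(k)}\to\omega t+\xi v\pmod{2\pi}.$$

The weights converge as well. So (10) holds throughout the gap, contrary to Lemma 3. $\square$

## 6 Stable Rules with Six Incommensurable Nodes

The case excluded from Lemma 3 does occur.

**Theorem 3** *For infinitely many positive integers $M$ there is an irrational $y>1$ such that the nodes*

$$-y,\quad-1,\quad0,\quad1,\quad y+M,\quad y+2M$$

*give a rule which is stable at every $r\in(0,1)$.*

By Theorem 1, six is the smallest number of nodes for which a stable rule can be incommensurable.

**Proof of Theorem 3.** *Choice of $y$.* Let $v=(-1,0,0,0,1,1)$. We require that

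$$\sum_jv_j/\Pi'(t_j)=0, \tag{11}$$

which says that $v_j=P(t_j)$ for a polynomial $P$ of degree at most 4. With $A=y+M$ and $B=y+2M$, this becomes

$$(y^3-y)\{(A+B)(A^2+B^2-1)+y(A^2+AB+B^2-1)\}-(A^3-A)(B^3-B)=0.$$

The left side is an integer polynomial in $y$ with leading coefficient 6, so a rational root has $6y\in\mathbb Z$.

Put $s=1/M$ and $y=Y/s$, and multiply by $s^6$. The result is a polynomial in $Y$ and $s^2$, which at $s=0$ equals

$$2(Y+1)(3Y^5+6Y^4-5Y^3-19Y^2-14Y-4).$$

By Descartes' rule of signs the quintic has exactly one positive root $Y_0$, and it is simple. It lies in $(3/2,2)$, so it is irrational by the rational root test. The implicit function theorem gives a root $Y(s)=Y_0+O(s^2)$, and hence $y=MY_0+O(1/M)$. For infinitely many $M$ the distance from $6MY_0$ to $\mathbb Z$ exceeds $1/4$. For large such $M$, $y$ is irrational.

It remains to prove stability for all large $M$. Define

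$$\Phi(\omega,\xi)=\sum_jc_je^{i(\omega\tau_j+\xi v_j)}.$$

Each $t_j-yv_j$ is an integer, so $|\varphi(\omega+2\pi k)|=|\Phi(\omega,2\pi ky)|$ for integers $k$. It suffices to show that $|\Phi|\le1$ for $|\omega|\le\pi$ and $|\xi|\le\pi$.

*The outer weights.* Let $\sum'$ denote summation over $j=1,5,6$. Put $\kappa=r-r^3>0$, $T_j=st_j$ and $\Omega(T)=(T-T_1)(T-T_5)(T-T_6)$. For $j=1,5,6$, formula (1) gives

$$c_j=\kappa s^3e_j,\qquad e_j=\frac{\Omega(sr)}{(T_j-sr)T_j(T_j^2-s^2)\Omega'(T_j)}.$$

The $e_j$ are continuous on $[0,s_0]\times[0,1]$ for some $s_0>0$. At $s=0$ they do not depend on $r$, their signs are $+,-,+$, and $|T_j|=Y_0,Y_0+1,Y_0+2$. At $s=0$ we also have

$${\sum}'e_j|T_j|=0,\qquad{\sum}'e_jT_j^4=0. \tag{12}$$

The first identity is the limit of (11), and the second follows from $\sum'1/\Omega'(T_j)=0$. Still at $s=0$, put

$$\alpha={\sum}'e_j=\frac{e_1-e_6}{Y_0+1},\qquad \beta=-\frac12{\sum}'e_jT_j^2=\frac{Y_0^2-2}{2Y_0(Y_0+1)(Y_0+2)}.$$

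Both are positive, since $Y_0>3/2$ and $e_1/e_6=(Y_0+2)^4/\{Y_0^4(2Y_0+1)\}>16/5$.

*High frequencies.* Let $C(\omega)=\sum_{j=2}^4c_je^{i\omega t_j}$ and $g_k=\sum_{j=2}^4c_jt_j^k$. Direct expansion gives

$$|C(\omega)|^2=g_0^2-2(g_0g_2-g_1^2)(1-\cos\omega)+4c_2c_4(1-\cos\omega)^2,$$

and $c_2c_4<0$. For $k=0,1,2$ we have $g_k=r^k-\kappa s^{3-k}\sum'e_jT_j^k$. Hence, as $s\to0$ and uniformly in $r$, we have $0<g_0<1$ and $g_0g_2-g_1^2=\kappa s\{2\beta+o(1)\}$.

Put $\omega=su$. Since $1-\cos\omega\ge2\omega^2/\pi^2$ for $|\omega|\le\pi$, for small $s$ we obtain

$$|C(\omega)|\le1-2\beta\kappa s^3u^2/\pi^2.$$

The outer nodes add at most $\kappa s^3\sum'|e_j|$ to $|\Phi|$. So there is a constant $U$, independent of $r$ and of small $s$, such that $|\Phi|\le1$ for $U\le|u|\le\pi/s$.

*Low frequencies.* On the rectangle $|u|\le U$, $|\xi|\le\pi$, put $\Psi=\{1-\Phi(su,\xi)\}/(\kappa s^3)$. By (2),

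$$\Psi=-\Omega(sr)\Delta(u)+{\sum}'e_je^{iu(T_j-sr)}(1-e^{i\xi v_j}), \tag{13}$$

where $\Delta(u)$ is the divided difference of $T\mapsto e^{iu(T-sr)}$ at $T_1,\ldots,T_6,sr$. The integral formula for divided differences shows that $|\Delta(u)|\le u^6/720$. It also shows that $\Psi$ and all its derivatives in $(u,\xi)$ extend continuously to $(s,r)\in[0,s_0]\times[0,1]$.

At $s=0$ four of the seven points coincide at zero, and

$$\Omega(0)\Delta(u)={\sum}'e_j\Big\{e^{iuT_j}-\sum_{k=0}^3\frac{(iuT_j)^k}{k!}\Big\}.$$

Since $v_j$ is the sign of $T_j$ at the outer nodes, at $s=0$ we get

$$\operatorname{Re}\Psi=\alpha+\beta u^2-\operatorname{Re}\{e^{i\xi}H(u)\},\qquad H(u)={\sum}'e_je^{iu|T_j|}.$$

By (12), $\operatorname{Re}H=\alpha+\beta u^2+O(u^6)$ and $\operatorname{Im}H=O(u^3)$. So $(\alpha+\beta u^2)^2$ is the Taylor polynomial of $|H|^2$ of degree 4. On the other hand,

$$|H|^2={\sum}'e_j^2-a\cos u+b\cos2u,\qquad a=2|e_5|(e_1+e_6),\quad b=2e_1e_6>0.$$

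Comparing coefficients of $u^4$ gives $16b-a=24\beta^2$. Since $R(2u)\ge16R(u)$ by (6),

$$(\alpha+\beta u^2)^2-|H|^2=bR(2u)-aR(u)\ge24\beta^2R(u).$$

Now write

$$\operatorname{Re}\Psi=(\alpha+\beta u^2-|H|)+(|H|-\operatorname{Re}e^{i\xi}H).$$

Both terms are nonnegative, and on the rectangle they vanish together only at the origin. Near the origin their sum is at least a positive multiple of $u^6+(\xi+\arg H)^2$, and $\arg H=O(u^3)$. Thus, for $s=0$ and some $c>0$,

$$\operatorname{Re}\Psi\ge c(u^6+\xi^2)\quad\text{on the rectangle.} \tag{14}$$

We next extend (14) to small $s>0$. The function

$$\kappa s^3\operatorname{Re}\Psi=\sum_jc_j\{1-\cos(su\tau_j+\xi v_j)\}$$

is even in $(u,\xi)$. It has no constant, $u^2$ or $u^4$ term, by (3). It has no $u\xi$ term either: $(t-r)P(t)$ has degree at most 5, so $\sum_jc_j\tau_jv_j=0$. Therefore, uniformly in $(s,r)$,

$$\operatorname{Re}\Psi=a_1u^6+a_2u^3\xi+a_3\xi^2+O\{(u^6+\xi^2)^{4/3}\},$$

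with coefficients continuous in $(s,r)$. By (14), this quadratic form in $(u^3,\xi)$ is positive definite at $s=0$. So (14), with a smaller $c$, holds for all small $s$ on a fixed neighbourhood of the origin. On the rest of the rectangle it follows from uniform convergence.

Finally, (13) gives $|\Psi|^2\le K(u^6+\xi^2)$ on the rectangle, for a constant $K$. Hence

$$1-|\Phi|^2=\kappa s^3\{2\operatorname{Re}\Psi-\kappa s^3|\Psi|^2\}\ge0$$

for all small $s$ and all $r\in(0,1)$. $\square$

## 7 Interpolated Spline Estimators for Clustered/Longitudinal Models

Consider the model

$$Y_{ij}=\theta(X_{ij})+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m.$$

The error vectors $\epsilon_i$ are independent of each other and of the design, with mean zero and positive definite covariance $\Sigma$. To remove boundary effects we take $X_{ij}\in\mathbb R/\mathbb Z$. For $\lambda>0$ and a positive definite working covariance $W$, let $\hat\theta_\lambda$ minimize

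$$\frac1n\sum_{i=1}^n\{Y_i-g(X_i)\}^TW^{-1}\{Y_i-g(X_i)\}+\lambda\int_0^1\{g^{(p)}(x)\}^2dx$$

over periodic $g$ in the Sobolev space of order $p$. This is the periodic form of the generalized least squares spline of Lin et al. (2004).

A design is *rotation invariant* if adding the same constant to every $X_{ij}$ leaves their joint law unchanged. Independent uniform covariates are an example. Write $V(\cdot)=E\operatorname{Var}(\cdot\mid X)$.

**Theorem 4** *Fix a rule, $n$, $p$, $\lambda$, $h$ and $x$. Taking the supremum over $m$, $\Sigma$, $W$ and rotation invariant designs,*

$$\sup\frac{V\{\tilde\theta_\lambda(x)\}}{V\{\hat\theta_\lambda(x)\}}=\sup_{k\in\mathbb Z}|\varphi(2\pi kh)|^2. \tag{15}$$

*The right side tends to $\sup_\omega|\varphi(\omega)|^2$ as $h\to0$.*

In this model, then, a stable rule never increases $V$, at any sample size and however badly $W$ is specified. An unstable rule increases $V$ for some design and covariance at every sufficiently small $h$. The nodes $-p,\ldots,p$ with $0<|r|<1$ are stable, and by section 2 they also preserve the leading bias.

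**Proof of Theorem 4.** The process $Z=\hat\theta_\lambda-E(\hat\theta_\lambda\mid X)$ is the spline fitted to the errors. Comparing its criterion with that of $g=0$ bounds $\sup|Z|^2$ by a constant times $\sum\epsilon_{ij}^2$, so $Z$ has a continuous covariance function. Rotating the design rotates the fit, so $Z$ is stationary. Its covariance is therefore $\sum_\ell S_\ell e^{2\pi i\ell(x-x')}$ with $S_\ell=S_{-\ell}\ge0$. The ratio in (15) equals

$$\sum_\ell S_\ell|\varphi(2\pi\ell h)|^2\Big/\sum_\ell S_\ell,$$

which proves the upper bound.

For the lower bound take $W=I$. Both variances are linear in $\Sigma$, so a singular $\Sigma$ may be used as a limit, provided that $Z\not\equiv0$. The matrix of ones gives a constant $Z$, and hence the term $k=0$.

For $k\ge1$ take $m>2k$ and $X_{ij}=X_0+j/m$, with a single uniform $X_0$. Let $\Sigma_{jj'}=\cos\{2\pi k(j-j')/m\}$. Invariance under rotation by $1/m$ confines the Fourier coefficients $Z_\ell$ of $Z$ to $\ell\equiv\pm k\pmod m$. With $\bar\epsilon_j=n^{-1}\sum_i\epsilon_{ij}$, the normal equations are

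$$\lambda(2\pi\ell)^{2p}Z_\ell=\sum_{j=1}^m\{\bar\epsilon_j-Z(X_{1j})\}e^{-2\pi i\ell X_{1j}}.$$

They show that $Z\not\equiv0$ unless $\bar\epsilon=0$, and that $\ell^{2p}|Z_\ell|$ depends only on $\ell$ modulo $m$. So $S_\ell$ is proportional to $\ell^{-4p}$ on the two residue classes. As $m\to\infty$ the ratio tends to $|\varphi(2\pi kh)|^2$. This proves (15), since $|\varphi|$ is even. The last assertion follows from the continuity of $\varphi$. $\square$

## 8 Numerical Examples

If the gaps between the nodes are linearly independent over $\mathbb Q$, Kronecker's theorem gives $\sup|\varphi|^2=(\sum_j|c_j|)^2$. Almost every perturbation of a grid has this property. Table 1 shows the effect for the nodes $-p,\ldots,p$ and $r=1/2$. The entries are computed from the weights, and the last column is the limit as the perturbation tends to zero.

| $p$ | Weights | Uncorrelated values | Worst case, equal spacing | Worst case, perturbed |
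|---|---|---|---|---|
| 1 | $(-1,6,3)/8$ | 0.719 | 1 | 1.563 |
| 2 | $(3,-20,90,60,-5)/128$ | 0.741 | 1 | 1.934 |
| 3 | $(-5,42,-175,700,525,-70,7)/1024$ | 0.766 | 1 | 2.215 |

Table 1: Ratio of the variance after interpolation to the variance before.

For any fixed continuous covariance the variance depends continuously on the nodes, so a slightly perturbed rule still works well under independent errors. The jump in Table 1 comes from oscillating within-cluster correlations, such as those in the proof of Theorem 4. What the perturbation destroys is the guarantee that holds without knowledge of the correlation.

## References

[1] Cheng, M.-Y., Peng, L. and Wu, J.-S. (2007). Reducing variance in univariate smoothing, Ann. Statist., 35, 522-542.

[2] Gould, H.W. and Hopper, A.T. (1962). Operational formulas connected with two generalizations of Hermite polynomials, Duke Math. J., 29, 51-63.

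[3] Iserles, A. and Strang, G. (1983). The optimal accuracy of difference schemes, Trans. Amer. Math. Soc., 277, 779-803.

[4] Lin, X., Wang, N., Welsh, A. and Carroll, R. (2004). Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data, Biometrika, 91, 177-193.

[5] Paige, R.L., Sun, S. and Wang, K. (2007). Variance reduction in smoothing splines, Technical Report 2007-22, Department of Mathematics, University of Texas at Arlington.

[6] Strang, G. (1962). Trigonometric polynomials and difference methods of maximum accuracy, J. Math. and Phys., 41, 147-154.

[7] Zeng, X. (2025). On the stability barrier of Hermite type discretizations of advection equations, arXiv:2505.05792.
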